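# CONVERSE THEOREMS FOR GREEDY COLUMN GENERATION IN SET COVERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

Abstract. – *When the subproblem that generates the columns of a set covering problem with m rows can be approximated within α, the greedy algorithm has ratio at most α(1 + ln m). We prove a converse for every polynomially recognizable family of 0-1 columns, provided that a covering instance may combine several subproblems (blocks) from the family. If the subproblem is NP-hard to approximate within a constant α, then the covering problem is NP-hard to approximate within (α − ε) ln m. If SAT needs circuits of superpolynomial size at all large lengths, then every polynomial covering algorithm with ratio β ln m, β constant, yields a polynomial algorithm with ratio β + ε for the subproblem. For a single block, no converse of this kind holds unless P = UP. Nevertheless, the single-block problem with general demands inherits, up to a factor 1 − ε, every lower bound proved for the subproblem by a local reduction (if NP ⊄ BPP) or by a witness-preserving reduction (if one-way functions exist).*

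Keywords: covering problems; column generation; greedy heuristics; hardness of approximation; zero-knowledge proofs.

## 1. INTRODUCTION

Column generation is designed for problems such as

$$
\begin{array}{ll}
\text{minimize} & \sum_S x_S\\
\text{s.t.} & \sum_{S\ni i}x_S\ge b_i\quad\text{for every row } i\\
& x_S\in\mathbf Z_+\quad\text{for every column } S,
\end{array}\qquad (P)
$$

where the columns are sets of rows, too numerous to be listed. The rows may be clauses, for instance, and the columns the sets of clauses satisfied by the various truth assignments. The columns may also be the cuts of a graph, or the matchings of a hypergraph.

We call *family* any such rule for describing columns. An instance $I$ of a family has rows $1,\dots,n$, where $n$ is polynomial in the size of $I$. Its columns have names of polynomial length. In polynomial time one can recognize a valid name and compute the corresponding set of rows. We assume that every row lies in some column.

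Given $I$ and rational prices $y\ge0$, the *subproblem* asks for a column $S$ that maximizes $y(S)=\sum_{i\in S}y_i$. An algorithm for the subproblem has ratio $\alpha$ if it always names a column worth at least $1/\alpha$ times the maximum. Algorithms are deterministic unless stated otherwise.

Crama and van de Klundert [4], extending the Master-Slave approach of Simon [29], showed what such an algorithm gives for $(P)$. Their αGreedy algorithm repeatedly selects a nearly best column, and has ratio $\alpha H(d)$, where $d$ is the largest column sum and $H(d)\le1+\ln d$. They also showed that this analysis is tight. Their examples, however, defeat only αGreedy. They leave open whether some other algorithm could avoid the product of the two losses, or could bypass the subproblem altogether.

For exact computation, the subproblem and the linear relaxation of $(P)$ are polynomially equivalent (Grötschel, Lovász and Schrijver [12]). For approximation, one direction is well understood: a ratio $\alpha$ for the subproblem carries over, up to $1+\varepsilon$, to the relaxation (Jansen [19]; *see* also [1] for cuts). Lower bounds on the number of oracle calls [5, 20] do not restrict algorithms that inspect the instance. Results on explicit covering problems [3, 6, 8] concern the logarithm alone.

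Hardness has been carried from the subproblem to the covering problem in particular cases. The best known is the passage from stable sets to graph colouring, due to Lund and Yannakakis [23] and to Feige and Kilian [9]. Jain, Mahdian and Salavatipour [18] state a two-way equivalence for the fractional packing of Steiner trees. We know of no earlier converse for arbitrary families.

In Section 2 we consider covering problems with several blocks, as in a Dantzig-Wolfe decomposition or a cutting stock problem with several raws. We show that the two losses do multiply, *whatever the family* (Theorem 1). An NP-hard constant factor $\alpha$ for the subproblem gives an NP-hard factor $(\alpha-\varepsilon)\ln m$ for covering $m$ rows. Under a standard hypothesis on the circuit complexity of SAT, any algorithm that improves the leading constant of αGreedy can be turned into a better algorithm for the subproblem. This applies even when the approximability of the subproblem is unknown.

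In Section 3 we turn to a single block. If P ≠ UP, then $(P)$ can be nearly solvable while its subproblem is very hard (Theorem 2). But this does not happen when the hardness of the subproblem is proved by a local reduction (Theorem 3, assuming NP ⊄ BPP) or by a witness-preserving one (Theorem 4, assuming one-way functions). Section 4 contains applications.

## 2. BLOCK COVERING PROBLEMS AND THEIR BEST WORST-CASE RATIO

In this section we define the block problem and state the main theorem. We then give the two constructions on which it rests, and the algorithm that solves the subproblem by means of a covering algorithm.

Fix a family. An instance of its *block problem* consists of a set $U$ of $m$ rows and a list of blocks. A *block* is an instance $I$ of the family, together with a partial map $f$ from $U$ to the rows of $I$. It supplies the column $f^{-1}(S)$ for each column $S$ of $I$. Every row of $U$ lies in the domain of some block. The aim is to cover $U$ with as few columns as possible, each given by its block and by the name of $S$. Thus all costs and all demands are equal to 1.

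Suppose that the subproblem has a polynomial algorithm with ratio $\alpha$. In each block, price row $i$ by the number of uncovered rows in $f^{-1}(i)$ and run that algorithm. Then keep the best column over all blocks. This is one step of αGreedy. By [4], the block problem therefore has a polynomial algorithm with ratio

$$\alpha H(d)\le\alpha(1+\ln m).\tag{1}$$

We say that the subproblem is *NP-hard within* $\alpha$ if a polynomial reduction maps every formula $\varphi$ to a triple $(I,y,T)$, with $T>0$, as follows. If $\varphi$ is satisfiable, then some column has $y(S)\ge\alpha T$. Otherwise every column has $y(S)\le T$.

The second part of the theorem uses the following hypothesis, usually written NP ⊄ i.o.-P/poly.

(H) *For every polynomial $p$ and all sufficiently large $\nu$, no circuit of size $p(\nu)$ decides SAT on inputs of length $\nu$.*

THEOREM 1: *Consider any family, and constants $\alpha>\beta>0$.*

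*(a) If the subproblem is NP-hard within $\alpha$, then the block problem is NP-hard to approximate within $\beta\ln m$.*

*(b) Assume* (H). *If the block problem has a polynomial algorithm with ratio $\beta\ln m$ for all large $m$, then the subproblem has a polynomial algorithm with ratio $\alpha$.*

Let $\alpha^*$ be the infimum of the constant ratios achievable in polynomial time for the subproblem. By (1) and part (b), under (H), the infimum of the achievable coefficients of $\ln m$ for the block problem is exactly $\alpha^*$. This includes the case $\alpha^*=\infty$.

*Proof of Theorem 1:* Decreasing $\alpha$ slightly, we may assume that it is rational. Fix $\alpha'$ with $\beta<\alpha'<\alpha$.

The difficulty is that a valuable column of $I$ may cover a tiny fraction of the rows, and we do not know which ones. We need one list of blocks, of polynomial size, such that copies of *any* valuable column cover all the rows with almost no overlap. The first lemma provides it.

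LEMMA 1: *From $(I,y,T)$ one can construct in polynomial time an integer $D$ and an instance of the block problem, with row set $G$ and with every block built on $I$, such that:*

*(i) if $y(S)\le T$, then every column $f^{-1}(S)$ has at most $|G|/D$ rows;*

*(ii) if some column of $I$ has $y(S)\ge\alpha T$, then $G$ can be covered by at most $D/\alpha'$ columns.*

*Proof:* Choose a negative power of two $\delta<\alpha$ such that

$$\frac1{\alpha-\delta}+2\delta\le\frac1{\alpha'}.$$

Define $\theta$ by $1/\theta=1+1/(\delta(\alpha-\delta))$, and choose an integer $L$ with $(1-\theta)^L\le\delta$. These three numbers are constants.

*Rounding the prices.* Let $M$ and $h$ be the smallest powers of two with $M\ge n/\delta$ and $h\ge\max(\alpha n,1/\delta)$. Put

$$y'_i=\lfloor M\min(y_i/T,\alpha)\rfloor .$$

Then $y(S)\le T$ implies $y'(S)\le M$, and $y(S)\ge\alpha T$ implies $y'(S)\ge\alpha M-n\ge(\alpha-\delta)M$.

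Let $F$ be the field with $q=Mh$ elements. Since $\sum_iy'_i\le\alpha Mn\le q$, there is a partial map $g$ from $F$ to the rows of $I$ with $|g^{-1}(i)|=y'_i$ for all $i$.

*The blocks.* Let $t=\delta h$, and choose distinct elements $\lambda_1,\dots,\lambda_t$ of $F$. On $\Omega=F^2$ define the partial maps

$$g_j(u,v)=g(u+\lambda_jv)\qquad(j=1,\dots,t).$$

Put

$$w=qM=|\Omega|/h,\qquad G=\Omega^L\times\{1,\dots,w\},\qquad D=|G|/w.$$

Write the elements of $G$ as $(\omega_1,\dots,\omega_L,z)$. A *line in direction* $l$ is a subset of $G$ obtained by fixing all coordinates except the $l$-th. There are two kinds of blocks.

- For each $l\le L$, each line in direction $l$ and each $j\le t$, one block maps the points of that line by $g_j(\omega_l)$, where this is defined.
- For each line in direction $L+1$, one block maps the whole line to row 1 of $I$. Since row 1 lies in some column, the line itself is a column.

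As $q=O(n^2)$ and $L$ is constant, the construction takes polynomial time.

*Property (i).* Let $y(S)\le T$. A column of the first kind has $|g_j^{-1}(S)|=q\,y'(S)\le w$ rows. A column of the second kind never has more than $w$ rows.

*Property (ii).* Let $y(S)\ge\alpha T$, and put

$$R=\bigcup_{j=1}^tg_j^{-1}(S),\qquad\rho=|R|/|\Omega|.$$

For $(u,v)$ uniform in $\Omega$, the elements $u+\lambda_jv$ are uniform and pairwise independent. Hence the events $g_j(u,v)\in S$ are pairwise independent, and each has probability $p=y'(S)/q\ge(\alpha-\delta)/h$. Let $X$ count those that occur. The Cauchy-Schwarz inequality gives

$$\rho=\Pr[X>0]\ge\frac{(\mathbf EX)^2}{\mathbf EX^2}\ge\frac{tp}{1+tp}\ge\theta .$$

For each $l\le L$, consider the lines in direction $l$ whose first $l-1$ coordinates lie outside $R$. On each of them select the $t$ columns that come from $S$. Select also every line in direction $L+1$ whose first $L$ coordinates lie outside $R$.

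These columns cover $G$. Indeed, a point is covered in direction $l$ if $\omega_l$ is its first coordinate in $R$, and in direction $L+1$ if it has no such coordinate.

There are $|G|/|\Omega|=D/h$ lines in each direction $l\le L$, and $D$ lines in direction $L+1$. So the number of selected columns is

$$
\frac{tD}{h}\sum_{l=1}^L(1-\rho)^{l-1}+D(1-\rho)^L
\le D\left(\frac\delta\theta+\delta\right)
=D\left(\frac1{\alpha-\delta}+2\delta\right)\le\frac D{\alpha'}.\quad\blacksquare
$$

We now bring in the logarithm. Dinur and Steurer [6], using a reduction of Moshkovitz [26], proved the following. For every $\varepsilon>0$, a polynomial reduction maps a formula $\varphi$ to an explicit set covering instance $(E,\mathcal X)$ and to numbers $K,K'$, with

$$K'\ge(1-\varepsilon)K\ln|E|.$$

If $\varphi$ is satisfiable, then $K$ sets of $\mathcal X$ cover $E$. Otherwise every cover has more than $K'$ sets. By padding $\varphi$, one can make $|E|$ exceed any number prescribed in unary.

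Choose $\varepsilon$ with $\beta(1+\varepsilon)\le(1-\varepsilon)\alpha'$. Given $(I,y,T)$ and $\varphi$, apply Lemma 1, and then apply this reduction with $|E|\ge|G|^{1/\varepsilon}$. We also take $|E|$ above the constant implicit in "all large $m$".

The *product instance* has row set $E\times G$. For each $X\in\mathcal X$ and each block $f$ of Lemma 1, it has a block that maps $(e,r)$ to $f(r)$ whenever $e\in X$ and $f(r)$ is defined. Its columns are thus the sets $X\times f^{-1}(S)$. It has $m=|E||G|$ rows, so that $\ln m\le(1+\varepsilon)\ln|E|$ and

$$\beta\ln m\cdot\frac{KD}{\alpha'}\le K'D.\tag{2}$$

The next lemma is the classical averaging argument for products of hypergraphs (*see* Lovász [22]).

LEMMA 2: *(i) If $\varphi$ is satisfiable and some column of $I$ has $y(S)\ge\alpha T$, then the product has a cover with at most $KD/\alpha'$ columns.*

*(ii) If the product has a cover with at most $K'D$ columns, all coming from columns $S$ with $y(S)\le T$, then $\varphi$ is satisfiable.*

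*Proof:* For (i), take the product of a cover of $E$ and a cover of $G$.

For (ii), let the cover consist of the sets $X_s\times Z_s$. By Lemma 1, $|Z_s|\le|G|/D$ for all $s$. Hence some $r\in G$ lies in $Z_s$ for at most $K'$ indices $s$. The rows of $E\times\{r\}$ are covered, so the corresponding sets $X_s$ cover $E$. ■

*Part (a).* Compute $(I,y,T)$ from $\varphi$ by the assumed reduction, and form the product with the same formula $\varphi$. By Lemma 2, the optimum is at most $KD/\alpha'$ if $\varphi$ is satisfiable, and exceeds $K'D$ otherwise. In view of (2), this proves (a).

*Part (b).* Let Cover be the assumed algorithm for the block problem. For a given triple $(I,y,T)$, consider the following procedure.

ALGORITHM 1: Test($\varphi$)

> form the product instance of $(I,y,T)$ and $\varphi$, and run Cover on it
> *if* the cover names a column $S$ with $y(S)>T$ *then* return $S$
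> *else if* the cover has at most $K'D$ columns *then* return "satisfiable"
> *else* return "unsatisfiable".

We say that Test *succeeds* when it returns a column. Strings that are not formulas are treated as unsatisfiable.

Suppose that some column of $I$ has $y(S)\ge\alpha T$. Then *every call of Test either succeeds or decides $\varphi$ correctly*. Indeed, if $\varphi$ is satisfiable, the cover has at most $K'D$ columns, by Lemma 2(i) and (2). If $\varphi$ is unsatisfiable and Test does not succeed, the cover has more than $K'D$ columns, by Lemma 2(ii).

The running time of Test is a fixed polynomial in the sizes of $\varphi$ and $(I,y,T)$. So there is a polynomial $p$ with the following property: whenever $\nu$ is at least the size of $(I,y,T)$, a circuit of size $p(\nu)$ computes Test on inputs of length $\nu$. Let $\nu_0$ be the threshold given by (H) for $p$, and let $\nu$ be the larger of $\nu_0$ and the size of $(I,y,T)$. Test must succeed on some string of length $\nu$, since otherwise this circuit would decide SAT.

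It remains to find such a string. Following an idea of Gutfreund, Shaltiel and Ta-Shma [15], we let Test itself conduct the search. For a binary string $\pi$, the Cook-Levin theorem gives in polynomial time a formula $\Psi_\pi$ that is satisfiable if and only if Test succeeds on some string of length $\nu$ beginning with $\pi$.

ALGORITHM 2: Price($I,y,T$)

> $\pi:=$ the empty string
> *while* $|\pi|<\nu$ *do*
> *begin*
>   call Test($\Psi_{\pi0}$)
>   *if* it succeeds *then* return its column
>   *if* it answers "satisfiable" *then* $\pi:=\pi0$ *else* $\pi:=\pi1$
> *end*
> call Test($\pi$) and return its column, if any.

If no call inside the loop succeeds, then all the answers are correct. In that case $\pi$ remains a prefix of a string on which Test succeeds, and so the last call succeeds. Thus Price runs in polynomial time, and it returns a column with $y(S)>T$ whenever the optimum $y^*$ of the subproblem is at least $\alpha T$.

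Finally, this argument holds with any rational $\alpha_1\in(\beta,\alpha)$ in place of $\alpha$. We may assume that $y_{\max}=\max_iy_i$ is positive. Since $y_{\max}\le y^*\le ny_{\max}$, one of $O(\log n)$ values

$$T=\frac{y_{\max}}{\alpha_1}\left(\frac\alpha{\alpha_1}\right)^j\qquad(j=0,1,\dots)$$

satisfies $\alpha_1T\le y^*\le\alpha T$. Run Price for each of them and keep the best column. It is worth more than $y^*/\alpha$. ■

## 3. SINGLE-BLOCK PROBLEMS AND THEIR BEST WORST-CASE RATIO

We now return to problem $(P)$ for one instance $I$, with demands $b\in\mathbf Z_+^n$. Denote its optimum by $IP(b)$, and that of its linear relaxation by $LP(b)$. Rounding up a basic optimal solution shows that

$$LP(b)\le IP(b)\le LP(b)+n.\tag{3}$$

Lemma 1 is no longer available, and the converse can in fact fail badly. Recall that UP is the class of NP languages that have a verifier with at most one witness per input.

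THEOREM 2: *Assume P ≠ UP, and let $\delta>0$. There are a constant $\eta>0$ and a family for which $(P)$ has a polynomial algorithm with ratio $1+2n^{-\eta}$ for all $b$, while the subproblem has no polynomial algorithm with ratio $n^{1/2-\delta}$.*

*Proof of Theorem 2:* Take a language in UP that is not in P, with witnesses whose length is determined by the input. Fix an integer $s>\max(3,3/(2\delta))$. For an input $I$, let $r\ge2$ be the smallest power of two that is at least the witness length. Put $k=r^3$, and let $F$ be the field with $r^s$ elements.

The rows are the $n=r^{2s}$ points of $F^2$. Every set of at most $k$ rows is a column, called *small*. If $I$ has a witness, there is one more column $S^*$, named by that witness. It is the graph of the polynomial whose coefficients are the bits of the witness.

With unit prices, the optimum of the subproblem is $r^s$ if $I$ has a witness, and $k$ otherwise. Since $r^s/k>n^{1/2-\delta}$, an algorithm with ratio $n^{1/2-\delta}$ would decide the language.

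Now let $b$ be given, with sum $B$ and largest entry $b_{\max}$. The best cover by small columns has size

$$V(b)=\max(b_{\max},\lceil B/k\rceil).$$

It is obtained by McNaughton's rule [25]: list the $B$ units of demand row after row, and deal them cyclically to $V(b)$ columns. At most $n+1$ distinct columns arise, and they can be computed with their multiplicities in polynomial time. If $b_{\max}\ge B/k$, this cover is optimal for $(P)$. So assume that $b_{\max}<B/k$.

Given $W\subseteq F^2$, the algorithm of Guruswami and Sudan [14] lists all polynomials of degree at most $r$ whose graph contains more than $\sqrt{r|W|}$ points of $W$. It runs in time polynomial in $|W|$ and $|F|$. Apply it to the level sets $W_\lambda=\{i:b_i\ge\lambda\}$, $1\le\lambda\le b_{\max}$, of which at most $n$ are distinct. Check whether some listed polynomial gives a witness.

If so, then $S^*$ is known, and we solve $(P)$ exactly. The best cover that uses $S^*$ exactly $z$ times has size $z+V((b-z\mathbf 1_{S^*})^+)$. This is the ceiling of an explicit convex function of $z$, which we minimize by binary search.

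If not, we return the cover by small columns. It is optimal if $I$ has no witness. Otherwise, by the Cauchy-Schwarz inequality,

$$b(S^*)=\sum_{\lambda}|S^*\cap W_\lambda|\le\sum_\lambda\sqrt{r|W_\lambda|}\le\sqrt{r\,b_{\max}B}\le B/r .$$

Hence a cover that uses $S^*$ has size at least $1+(1-1/r)B/k\ge(1-1/r)V(b)$. The ratio is therefore at most $1+2/r$, and we take $\eta=1/(2s)$. ■

If NP were equal to UP, the subproblem of Theorem 2 could be made NP-hard. So, short of separating these classes, a transfer of NP-hardness to the single-block problem must use some property of the reduction. We give two properties that suffice.

The plan is the same in both cases. We take for $b$ a multiple of the average of many valuable columns, which makes $b$ cheap to cover. The point is to obtain this average without giving away a solution.

From now on $\alpha=\alpha(I)\ge1$ may depend on the instance, provided that it is rational and computable in polynomial time. For a constant $\varepsilon\in(0,1)$ we put $M=\lceil4n/\varepsilon\rceil$, so that

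$$(1-\varepsilon)(M+n)<M-3n.\tag{4}$$

A family has a *local $\alpha$-reduction* if the following exist for every constant $\gamma>0$: a polynomial map from 3-CNF formulas $\psi$ to pairs $(I,y)$, and a column $S(\sigma)$ of $I$ for each satisfying assignment $\sigma$ of $\psi$, such that:

(L1) given $\psi$ and a row $i$, one can decide whether $i\in S(\sigma)$ in polynomial time, reading at most $|\psi|^{o(1)}$ bits of $\sigma$;

(L2) $y(S(\sigma))\ge\alpha$ for every satisfying assignment $\sigma$;

(L3) if every assignment violates at least a fraction $\gamma$ of the clauses of $\psi$, then $y(S)\le1$ for all columns $S$.

The usual proofs by a constant number of parallel repetitions, long codes and gadgets satisfy (L1) with a bounded number of bits.

THEOREM 3: *Assume NP ⊄ BPP. If a family has a local $\alpha$-reduction, then for no constant $\varepsilon\in(0,1)$ does a polynomial algorithm compute, from $I$ and $b$, a number $v$ with*

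$$LP(b)\le v\le(1-\varepsilon)\,\alpha\,IP(b).$$

*This holds even when all demands are at most $\lceil4n/\varepsilon\rceil$.*

In particular, neither $(P)$ nor its relaxation can then be approximated within $(1-\varepsilon)\alpha$.

*Proof of Theorem 3:* Feige and Kilian [9] introduced randomized proofs in order to pass from stable sets to colourings. We obtain a general version of their idea from the zero-knowledge PCP theorem of Gur, O'Connor and Spooner [13, Theorem 2 and Definition 2.11].

Take the query bound in that theorem equal to the length $\nu$ of the input formula $\varphi$. The theorem gives a polynomial verifier that uses $O(\log\nu)$ random bits and reads a bounded number of bits of a proof, non-adaptively. It has the following properties.

- If $\varphi$ is unsatisfiable, every proof is rejected with probability at least $1/2$.
- If $\varphi$ is satisfiable, there is a distribution $\mu$ on proofs that are always accepted. A randomized polynomial simulator, which is given no satisfying assignment, reproduces exactly the view of any algorithm that reads at most $\nu$ bits of a proof drawn from $\mu$.

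For each random string of the verifier, express acceptance by a bounded number of 3-clauses. The auxiliary variables of these clauses can be set as functions of the bits read. Let $\psi$ be the conjunction of all the clauses.

If $\varphi$ is unsatisfiable, every assignment violates at least a fixed fraction $\gamma$ of $\psi$. If $\varphi$ is satisfiable, $\mu$ becomes a distribution on satisfying assignments $\sigma$ of $\psi$, and each bit of $\sigma$ depends on a bounded number of bits of the proof.

Apply the local reduction to $\psi$. If some $y_i$ exceeds 1, then (L3) shows that $\varphi$ is satisfiable, and we accept. So assume that $y_i\le1$ for all $i$.

For satisfiable $\varphi$, let $p_i=\Pr_\mu[i\in S(\sigma)]$. By (L1), this event is decided by reading $\nu^{o(1)}$ bits of the proof. For large $\nu$, the simulator therefore samples it exactly. With $O(M^2\log 2n)$ samples per row we obtain frequencies $\hat p_i$ such that, with probability at least $0.9$, $|\hat p_i-p_i|\le1/M$ for all $i$.

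We run this computation on every $\varphi$, satisfiable or not, and set

$$b_i=\max(0,\lfloor M\hat p_i\rfloor-1).$$

We compute $v$ by the supposed algorithm, and accept if and only if $v<\sum_iy_ib_i$.

If $\varphi$ is unsatisfiable, then $y$ is feasible for the dual of the relaxation, by (L3). Hence $v\ge LP(b)\ge\sum_iy_ib_i$, and we reject.

If $\varphi$ is satisfiable and the frequencies are accurate, then $Mp_i-3\le b_i\le Mp_i$. The distribution of $S(\sigma)$, multiplied by $M$, is a fractional cover of $b$. So $IP(b)\le M+n$ by (3). Moreover (L2) gives

$$\sum_iy_ip_i\ge\alpha.\tag{5}$$

By (4) and (5),

$$v\le(1-\varepsilon)\alpha(M+n)<\alpha(M-3n)\le\alpha M-3n\le\sum_iy_ib_i,$$

and we accept. Thus SAT is in BPP. ■

*Remark:* Suppose that the reduction is randomized, and that the procedure in (L1) may consult its random bits. Suppose also that (L3), and (L2) for each fixed $\sigma$, hold with probability at least $0.97$. By Markov's inequality, with probability at least $0.9$ the assignments that violate (L2) have $\mu$-measure at most $0.3$. Then (5) holds with $0.7\alpha$ in place of $\alpha$. Provided that $0.7\alpha\ge1$, the procedure above accepts satisfiable formulas with probability at least $0.81$, and the others with probability at most $0.03$. So Theorem 3 holds with $0.7\alpha$.

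Reductions that encode $\sigma$ globally, for instance by low-degree polynomials, need not be local. Our second condition places no restriction on the encoding.

A *witness-preserving $\alpha$-reduction* (a Levin reduction) is a polynomial map from formulas $\varphi$ to pairs $(I,y)$, together with two polynomial procedures. The first turns $\varphi$ and any satisfying assignment into a column with $y(S)\ge\alpha$. The second turns $\varphi$ and any column with $y(S)>1$ into a satisfying assignment.

THEOREM 4: *Assume that one-way functions exist. If a family has a witness-preserving $\alpha$-reduction, then for no constant $\varepsilon\in(0,1)$ does a randomized polynomial algorithm find, for all $I$ and $b$ and with probability at least $2/3$, a fractional cover of value at most $(1-\varepsilon)\,\alpha\,IP(b)$.*

Unlike Theorem 3, this concerns algorithms that produce a cover, and not merely a value.

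*Proof of Theorem 4:* We adapt the use of signatures by Dwork et al. [7] and by Ullman and Vadhan [30] in lower bounds for private synthetic data. The randomly shifted rounding is as in Impagliazzo et al. [17].

One-way functions yield a signature scheme with a memoryless signer and deterministic verification, in which forgery is infeasible (Rompel [28]; *see* Goldreich [11, Chapter 6]). That is, a randomized polynomial algorithm that is given the public key, and signatures on messages of its choice, can sign a new message only with negligible probability. We turn the supposed covering algorithm into a forger.

Let $\kappa$ be the security parameter, and fix the keys. Let $\varphi$ be the Cook-Levin formula whose satisfying assignments describe a message of $\kappa$ bits with a valid signature. Apply the reduction to $\varphi$, and replace each $y_i$ by $\min(y_i,\alpha)$. Both procedures of the reduction remain valid.

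The forger requests signatures on $N=18n^2M^2$ independent uniform messages, and turns them into $N$ columns with $y(S)\ge\alpha$. Let $\hat p_i$ be the fraction of these columns that contain row $i$. With $Q=6n$, the forger draws $\tau$ uniformly from $\{0,1/Q,\dots,(Q-1)/Q\}$ and sets

$$b_i=\max(0,\lfloor M\hat p_i-\tau\rfloor).$$

Then $M\hat p_i-2\le b_i\le M\hat p_i$. Hence $IP(b)\le M+n$ by (3), and $\sum_iy_ib_i\ge\alpha(M-2n)$. By (4), with probability at least $2/3$ the covering algorithm returns a cover $x$ with

$$\sum_Sx_S<\sum_iy_ib_i\le\sum_Sx_S\,y(S).$$

Such a cover names a column with $y(S)>1$, which the forger turns into a signed message.

It remains to see that this message is often new. For the analysis, draw a second, independent sample of $N$ signed messages. Let it give $\hat p'$ and $b'$, with the same $\tau$. We have $\mathbf E|\hat p_i-\hat p'_i|\le1/\sqrt{2N}$. Two numbers at distance $\Delta$ are rounded differently for at most $Q\Delta+1$ values of $\tau$. Therefore

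$$\Pr[b\ne b']\le n\left(\frac M{\sqrt{2N}}+\frac1Q\right)=\frac13 .$$

Run the rest of the forger on $b$ and on $b'$ with the same random bits. The message obtained from $b'$, if any, is independent of the first sample. So it belongs to that sample with probability at most $N2^{-\kappa}$. The message obtained from $b$ thus belongs to the first sample with probability at most $1/3+N2^{-\kappa}$.

The forger signs a new message with probability at least $1/3-N2^{-\kappa}$. Since $N$ is polynomial in $\kappa$, this is a contradiction. ■

## 4. APPLICATIONS

We give two applications, one for each of the preceding sections.

The first concerns the covering of clauses by truth assignments, which arises in [4] from probabilistic logic. With a single block, no logarithm is needed. Every nonempty clause is satisfied by any given assignment or by its complement, so $b_{\max}$ copies of each give ratio 2.

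The situation changes when there are several knowledge bases on separate variables, and each row is expressed by a clause in some of them. This is the block problem of the family. Suppose that each clause has exactly three literals, on distinct variables. The subproblem then has a polynomial algorithm with ratio $8/7$, and is NP-hard within every smaller constant (Håstad [16]). By (1) and Theorem 1(a), the best coefficient of $\ln m$ is exactly $8/7$, unless P = NP.

The same reasoning applies to every subproblem with a known constant threshold:

| Columns of a block | Results used for the subproblem | Best coefficient of $\ln m$, if P ≠ NP |
|---|---|---|
| 3-clauses satisfied by an assignment | [16] | $8/7$ |
| unions of a prescribed number of given sets | [8] | $e/(e-1)$ |
| cuts of a graph | [10, 24] and the preprint [27] | $1/0.878\ldots$ |

The second application is to edge colouring. Consider a hypergraph whose edges have at most $k$ vertices, with parallel edges allowed. Intersecting edges must receive different colours. If the maximum degree is $\Delta$, then at least $\Delta$ colours are needed, and first-fit uses at most $k(\Delta-1)+1$. This ratio $k$ is optimal up to a constant factor.

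COROLLARY: *Assume NP ⊄ BPP. For every sufficiently large fixed $k$, no polynomial algorithm approximates the chromatic index of such hypergraphs within $k/18$.*

*Proof:* The problem is $(P)$, with edges as rows, matchings as columns and multiplicities as demands. The demands in Theorem 3 are polynomially bounded, so the parallel edges can be written out.

The subproblem is $k$-set packing. Lee, Svensson and Thiery [21] prove it hard within $k/(12+\varepsilon)$ for large $k$, by a randomized reduction. We check that this reduction is local.

It starts from Chan's reduction [2], which applies a constant number of parallel repetitions to $\psi$, followed by long codes and a direct sum. The result is a system of constraints on six variables each, over an alphabet of prime size $R$ close to $k/6$. In the assignment derived from $\sigma$, each variable is a sum of a bounded number of long code entries. It therefore depends on a bounded number of bits of $\sigma$.

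The constraints are then sampled [21, Theorem 4.3], and each pair formed by a constraint and a satisfying tuple becomes an edge with $6R$ vertices [21, Theorem 3.1]. The edges whose tuples agree with the derived assignment form a matching $S(\sigma)$, with one edge for each satisfied constraint. Membership of an edge depends on six variables, which gives (L1).

Take equal prices, suitably scaled, and $\alpha=k/12.5$. The proof of [21, Theorem 4.3] gives (L3), and (L2) for each fixed $\sigma$, with probability at least $0.97$. Since $0.7/12.5>1/18$, the remark after Theorem 3 completes the proof. ■

## REFERENCES

1. N. Benedetto Proença, M. K. de Carli Silva, C. M. Sato, L. Tunçel, *A primal-dual extension of the Goemans-Williamson algorithm for the weighted fractional cut-covering problem*, arXiv:2311.15346.
2. S. O. Chan, Approximation resistance from pairwise-independent subgroups, *Journal of the ACM*, 2016, *63*, article 27.
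3. C. Chekuri, K. Quanrud, *On approximating (sparse) covering integer programs*, arXiv:1807.11538.
4. Y. Crama, J. van de Klundert, Approximation algorithms for integer covering problems via greedy column generation, *RAIRO Recherche opérationnelle*, 1994, *28*, p. 283-302.
5. J. Diakonikolas, G. Kornowski, *Nearly-tight oracle complexity of packing and covering linear programs*, arXiv:2611.30805.
6. I. Dinur, D. Steurer, *Analytical approach to parallel repetition*, In Proc. STOC, 2014.
7. C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, S. Vadhan, *On the complexity of differentially private data release*, In Proc. STOC, 2009.
8. U. Feige, A threshold of ln n for approximating set cover, *Journal of the ACM*, 1998, *45*, p. 634-652.
9. U. Feige, J. Kilian, Zero knowledge and the chromatic number, *Journal of Computer and System Sciences*, 1998, *57*, p. 187-199.
10. M. X. Goemans, D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *Journal of the ACM*, 1995, *42*, p. 1115-1145.
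11. O. Goldreich, *Foundations of Cryptography*, Volume 2, Cambridge University Press, 2004.
12. M. Grötschel, L. Lovász, A. Schrijver, The ellipsoid method and its consequences in combinatorial optimization, *Combinatorica*, 1981, *1*, p. 169-197.
13. T. Gur, J. O'Connor, N. Spooner, *A zero-knowledge PCP theorem*, In Proc. STOC, 2025; arXiv:2411.07972.
14. V. Guruswami, M. Sudan, Improved decoding of Reed-Solomon and algebraic-geometry codes, *IEEE Transactions on Information Theory*, 1999, *45*, p. 1757-1767.
15. D. Gutfreund, R. Shaltiel, A. Ta-Shma, If NP languages are hard on the worst-case, then it is easy to find their hard instances, *Computational Complexity*, 2007, *16*, p. 412-441.
16. J. Håstad, Some optimal inapproximability results, *Journal of the ACM*, 2001, *48*, p. 798-859.
17. R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell, *Reproducibility in learning*, In Proc. STOC, 2022.
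18. K. Jain, M. Mahdian, M. R. Salavatipour, *Packing Steiner trees*, In Proc. SODA, 2003.
19. K. Jansen, Approximate strong separation with application in fractional graph coloring and preemptive scheduling, *Theoretical Computer Science*, 2003, *302*, p. 239-256.
20. P. Klein, N. E. Young, *On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms*, arXiv:cs/0205046.
21. E. Lee, O. Svensson, T. Thiery, *Asymptotically optimal hardness for k-set packing and k-matroid intersection*, arXiv:2409.17831.
22. L. Lovász, On the ratio of optimal integral and fractional covers, *Discrete Mathematics*, 1975, *13*, p. 383-390.
23. C. Lund, M. Yannakakis, On the hardness of approximating minimization problems, *Journal of the ACM*, 1994, *41*, p. 960-981.
24. S. Mahajan, H. Ramesh, Derandomizing approximation algorithms based on semidefinite programming, *SIAM Journal on Computing*, 1999, *28*, p. 1641-1663.
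25. R. McNaughton, Scheduling with deadlines and loss functions, *Management Science*, 1959, *6*, p. 1-12.
26. D. Moshkovitz, The projection games conjecture and the NP-hardness of ln n-approximating set-cover, *Theory of Computing*, 2015, *11*, p. 221-235.
27. OpenAI, *A direct proof of optimal Max-Cut hardness*, preprint, 2026, github.com/openai/math.
28. J. Rompel, *One-way functions are necessary and sufficient for secure signatures*, In Proc. STOC, 1990.
29. H. U. Simon, On approximate solutions for combinatorial optimization problems, *SIAM Journal on Discrete Mathematics*, 1990, *3*, p. 294-310.
30. J. Ullman, S. Vadhan, *PCPs and the hardness of generating private synthetic data*, In Proc. TCC, 2011.
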